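\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definition}{\bf Definition}[section]
\numberwithin{equation}{section}

\title[The Price of Stationarity in Risk Sensitive Games]
{The Price of Stationarity in Risk Sensitive Stochastic Games for Continuous Time Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how close stationary strategies can come to a Nash equilibrium in nonzero-sum risk sensitive discounted games for continuous time Markov chains. We assume bounded rates, irreducibility, a Lyapunov condition and a small cost condition. Costs are normalized to $[0,1]$, and the discount rate tends to zero with the game, the risk parameters and the initial state fixed. The worst case regret of the best stationary pair is then exactly $1/4$. This guarantee is achieved by an ergodic equilibrium for half the risk parameters, and it cannot be improved even for finite additive games with two actions. If the players may change their stationary pair $m-1$ times, the worst case regret is $(1+o(1))/m$. For a single controller the constant $1/4$ is replaced by $e^{1-e}$.
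\end{abstract}

\maketitle

\section{Introduction}

We consider nonzero-sum games in which the state is a continuous time Markov chain and each player evaluates the exponential of an integrated cost. For risk neutral players, discounting is compatible with stationary equilibria (Guo and Hern\'andez-Lerma \cite{GH}). The exponential criterion behaves differently, because a player with risk parameter $\theta$ and discount rate $\alpha$ acts at time $t$ with the parameter $\theta e^{-\alpha t}$. For one controller this goes back to Jaquette \cite{J} and Chung and Sobel \cite{CS}. Ghosh, Kumar and Pal \cite{GKP} obtain a time dependent Markov equilibrium for discounted games with an additive structure, and a stationary equilibrium for ergodic games under Lyapunov and small cost conditions. They point out \cite[Remark 3.1(ii)]{GKP} that the stationary pair arising from their discounted Hamilton-Jacobi-Bellman (HJB) equations is not an equilibrium. Further existence theorems are due to Basu and Ghosh \cite{BG} in discrete time and to Ghosh et al.\ \cite{GGPP} for ergodic games with unbounded data. For one controller, Hau et al.\ \cite{HPGR} bound the loss from turning to a risk neutral stationary policy after a finite time, and B\"auerle, Pitera and Stettner \cite{BPS1}, \cite{BPS2} study Blackwell optimality and ultimate stationarity. Our method is closest to the work of Cavazos-Cadena with Cruz-Su\'arez \cite{CC} and with Hern\'andez-Hern\'andez \cite{CH} on finite chains. From it we take the idea that, as the discount vanishes, the normalized discounted cost becomes an average of ergodic costs over the risk parameter.

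We ask how far the discounted existence theorem of \cite{GKP} can be pushed towards stationarity if approximate equilibria are allowed. We know of no earlier sharp answer. We work under the hypotheses of the ergodic theorem of \cite{GKP}, normalize the costs to $[0,1]$, and let $\alpha\to0$ with everything else fixed. Let $\kappa_m$ be the worst case, over all such games, of the least regret attainable by a pair which is stationary on each of $m$ time intervals. We prove that
\[
\kappa_1=\frac14,\qquad \frac{1-5m^{-1/3}}{m}\le\kappa_m\le\frac1{m+3}.
\]
The guarantee $1/4$ is achieved by solving the ergodic game with \emph{half} the given risk parameters. With the given parameters themselves, the sharp guarantee is only $1/e$. The lower bounds hold for all positive risk parameters, however small. They come from finite two action games which satisfy all the hypotheses of \cite{GKP}, including additivity. For one controller the sharp constant is $e^{1-e}=0.179\ldots$, so strategic interaction strictly raises the price of stationarity.

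Section 2 describes the model and defines the regret. The upper bounds are derived in Section 3 by a vanishing discount analysis. In Section 4 we construct the games which give the lower bounds. Section 5 treats a single controller, and Section 6 contains some closing remarks.

\section{Problem Description and Preliminaries}

The state space $S$ is finite or denumerable. Player $k=1,2$ has a compact metric action space $U_k$ and a risk parameter $\theta_k>0$, and $V_k=\mathcal P(U_k)$ carries the weak topology. The transition rates $\pi_{ij}(u_1,u_2)$ and running costs $r_k(i,u_1,u_2)$ are extended bilinearly to $V=V_1\times V_2$. We put $\Pi_vf(i)=\sum_j\pi_{ij}(v)f(j)$.

A Markov strategy of player $k$ is a measurable map $[0,\infty)\times S\to V_k$. It is stationary if it does not depend on time. These classes are denoted by $\mathcal M_k$ and $\mathcal S_k$. A Markov pair $v$ determines a chain $Y(t)$, with expectation $E_i^v$ when $Y(0)=i$, and we abbreviate $r_k(Y(t),v(t,Y(t)))$ to $r_k(t)$. If player $k$ changes his component of $v$ to $w$, the resulting pair is written $(w,v_{-k})$. Our assumptions are labelled as in \cite{GKP}.

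\smallskip
\noindent{\bf (A1)} The rates are continuous in the actions, conservative, and nonnegative off the diagonal, and $-\pi_{ii}\le M<\infty$. The costs are continuous and $0\le r_k\le1$.

\smallskip
\noindent{\bf (A2)} Each of $\pi_{ij}(u_1,u_2)$ and $r_k(i,u_1,u_2)$ is the sum of a function of $u_1$ and a function of $u_2$.

\smallskip
\noindent{\bf (A3)} Every stationary pair gives an irreducible chain. There are $b,\delta>0$, a finite nonempty set $C$, and $W:S\to[1,\infty)$ with finite sublevel sets, such that $\Pi_vW\le-2\delta W+bI_C$ for all $v\in V$.

\smallskip
\noindent{\bf (A4)} $\theta_k\le\delta$ for $k=1,2$.

\smallskip
The bound $r_k\le 1$ is a normalization: divide $r_k$ by $\|r_k\|_\infty$ and multiply $\theta_k$ by it. Then (A4) is the small cost condition of \cite{GKP}. A finite game which is irreducible under all stationary pairs satisfies (A3) and (A4), with $W=1$, $C=S$, $\delta=\max_k\theta_k$ and $b=2\delta$. Assumption (A2) is not needed for any upper bound.

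\subsection{Discounted cost criterion}
For $\alpha>0$ the normalized discounted cost is
\[
J_{\alpha,k}^v(i)=\frac{\alpha}{\theta_k}\ln E_i^v\Big[e^{\theta_k\int_0^\infty e^{-\alpha t}r_k(t)\,dt}\Big]\in[0,1].
\]
The regret of the pair $v$ is
\[
R_\alpha(v,i)=\max_{k=1,2}\Big[J_{\alpha,k}^v(i)-\inf_{w\in\mathcal M_k}J_{\alpha,k}^{(w,v_{-k})}(i)\Big].
\]
Thus $v$ is a Nash equilibrium exactly when $R_\alpha(v,\cdot)=0$. We measure time by $x=e^{-\alpha t}\in(0,1]$.

\begin{definition}
An $m$-phase pair is given by points $0=a_0<\dots<a_m=1$ and stationary pairs $v^1,\dots,v^m$. It uses $v^j$ while $e^{-\alpha t}\in(a_{j-1},a_j]$. Let $\mathcal F_m$ be the set of these pairs. For a game $\Gamma$ put
\[
\kappa_m(\Gamma)=\sup_{i\in S}\ \limsup_{\alpha\to0}\ \inf_{v\in\mathcal F_m}R_\alpha(v,i).
\]
Let $\kappa_m$ be the supremum of $\kappa_m(\Gamma)$ over all games satisfying (A1), (A3) and (A4).
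\end{definition}

The set $\mathcal F_1$ consists of the stationary pairs. In the infimum, both the switching times and the stationary pairs may depend on $\alpha$ and $i$.

\subsection{Ergodic cost criterion}
Fix a player $k$. For $x\in[0,1]$, $L\ge0$ and $f\ge0$, set
\[
Q_x^v(L)f(i)=E_i^v\Big[e^{x\theta_k\int_0^Lr_k(t)\,dt}f(Y(L))\Big].
\]
The ergodic cost for the risk parameter $x\theta_k>0$ is
\[
\limsup_{L\to\infty}\frac1{x\theta_kL}\ln Q_x^v(L)1(i).
\]

By (A3) and (A4), $\Pi_vW+(\delta+x\theta_kr_k)W\le bI_C$. Apply Dynkin's formula up to the exit times $\tau_n$ from finite sets increasing to $S$, and then Fatou's lemma. For every Markov pair this gives
\begin{equation}\label{drift}
Q_x^v(L)W\le e^{-\delta L}W+b\int_0^Le^{-\delta(L-t)}Q_x^v(t)I_C\,dt.
\end{equation}
The same argument gives
\begin{equation}\label{moment}
E_i^vW(Y(L))\le e^{-\delta L}W(i)+\frac b\delta,\qquad E_i^vW(Y(L\wedge\tau_n))\le W(i)+bL.
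\end{equation}
A time shift of a Markov pair is again a Markov pair, so these estimates hold from any starting time.

\section{Vanishing Discount Asymptotics}

In this section we play ergodic equilibria for suitably reduced risk parameters and bound their regret in the discounted game.

\subsection{Coupled HJB equations for the ergodic case}
The first lemma is a version of \cite[Theorem 4.5]{GKP}; see also \cite{GGPP}. We give a direct proof, which yields the growth bound that we need.

\begin{lemma}\label{hjb}
Assume (A1), (A3) and (A4), and let $\sigma\in(0,1]$. There are a stationary pair $v$, numbers $\rho_k\in[0,1]$ and functions $0<\psi_k\le W^{3/4}$ such that, for $k=1,2$ and $i\in S$,
\begin{equation}\label{eqhjb}
\sigma\theta_k\rho_k\psi_k(i)=\min_{w\in V_k}\Big[\Pi_{(w,v_{-k}(i))}\psi_k(i)+\sigma\theta_kr_k(i,w,v_{-k}(i))\psi_k(i)\Big],
\end{equation}
and the minimum is attained at $v_k(i)$. Moreover, for all $w\in\mathcal M_k$,
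\begin{equation}\label{mart}
Q_\sigma^v(L)\psi_k=e^{\sigma\theta_k\rho_kL}\psi_k\le Q_\sigma^{(w,v_{-k})}(L)\psi_k.
\end{equation}
\end{lemma}

\begin{proof}
Let $\widetilde W=W^{3/4}$ and $M'=M+1$. By concavity, $\Pi_v\widetilde W\le-\frac32\delta\widetilde W$ off $C$. The set
\[
\mathcal K=\Big\{\psi:0\le\psi\le\widetilde W,\ \sum_{i\in C}\psi(i)=\tfrac12\Big\}
\]
is convex, and compact in the product topology. The matrix $H_k^v=M'I+\Pi_v+\sigma\theta_k\operatorname{diag}r_k(\cdot,v)$ is nonnegative, with diagonal entries at least $1$. We have $\sum_{j\ne i}\pi_{ij}W(j)\le MW(i)+b$, and $W$ has finite sublevel sets. Hence the series $H_k^v\psi(i)$ converges uniformly in $(v,\psi)\in\mathcal S_1\times\mathcal S_2\times\mathcal K$, and its sum is continuous.

Define a correspondence on $\mathcal S_1\times\mathcal S_2\times\mathcal K^2$ as follows. Replace $v_k$ by the set of minimizing selectors of the right side of (\ref{eqhjb}), and replace $\psi_k$ by
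\[
\min\{\widetilde W,\ H_k^v\psi_k/\mu_k\},\qquad\text{where }\ \mu_k=2\sum_{i\in C}H_k^v\psi_k(i)\ge1.
\]
The truncation by $\widetilde W$ is inactive on $C$, so this function lies in $\mathcal K$. The correspondence has a closed graph and nonempty convex values. By Fan's theorem \cite{Fan} it has a fixed point $(v,\psi_1,\psi_2)$.

Suppose that $\mu_k<M'$. The stochastic matrix $P=I+\Pi_v/M'$ is irreducible and recurrent by (A3). The function $\phi=\min\{1,\psi_k\}$ satisfies
\[
\phi\ge\min\{1,(M'/\mu_k)P\phi\}\ge P\phi.
\]
So $\phi$ is a positive constant, and the first inequality forces $\phi=1$. This contradicts $\psi_k\le\frac12$ on $C$. Therefore $\mu_k\ge M'$.

Off $C$ we now have $H_k^v\psi_k\le H_k^v\widetilde W\le M'\widetilde W\le\mu_k\widetilde W$. Thus the truncation is inactive everywhere, and $H_k^v\psi_k=\mu_k\psi_k$. Irreducibility gives $\psi_k>0$, and (\ref{eqhjb}) holds with $\rho_k=(\mu_k-M')/(\sigma\theta_k)\ge0$.

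By (\ref{moment}), the variables $\psi_k(Y(L\wedge\tau_n))$ are bounded in $L^{4/3}$, hence uniformly integrable. Dynkin's formula therefore gives (\ref{mart}). Finally, (\ref{mart}) and (\ref{moment}) give $e^{\sigma\theta_k\rho_kL}\psi_k\le e^{\sigma\theta_kL}(W+b/\delta)$ for all $L$, so $\rho_k\le1$.
\end{proof}

We call such a pair $v$ a \emph{solution at level $\sigma$}. Fix a player $k$, put $g=1-\rho_k$, and define on $(0,1]$
\begin{equation}\label{env}
\underline g(x)=g\min\{1,\sigma/x\},\qquad \overline g(x)=\min\big\{1,\ g\max\{1,\sigma/x\}\big\}.
\end{equation}

\begin{lemma}\label{block}
Assume (A1), (A3) and (A4). Let $v$ be a solution at level $\sigma$, and let $D$ be a finite set containing $\{W\le2(\max_CW+b/\delta)\}$. There are $K$ and $L_0$ such that, for all $L\ge L_0$, $x\in(0,1]$ and $w\in\mathcal M_k$,
\begin{align}
Q_x^v(L)W&\le K\,e^{\theta_kLx(1-\underline g(x))}\,W,\label{up}\\
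Q_x^{(w,v_{-k})}(L)I_D&\ge K^{-1}e^{\theta_kLx(1-\overline g(x))}\,I_D.\label{low}
\end{align}
\end{lemma}

\begin{proof}
By (\ref{mart}), $Q_\sigma^v(t)I_C\le K_1e^{\sigma\theta_k\rho_kt}W$ for some $K_1\ge1$. For $x\le\sigma$, Jensen's inequality gives $Q_x^v(t)I_C\le(Q_\sigma^v(t)I_C)^{x/\sigma}$. For $x\ge\sigma$, the bound $r_k\le1$ gives $Q_x^v(t)I_C\le e^{(x-\sigma)\theta_kt}Q_\sigma^v(t)I_C$. In both cases
\[
Q_x^v(t)I_C\le K_1e^{\theta_ktx(1-\underline g(x))}W.
\]
Substituting this in (\ref{drift}) proves (\ref{up}).

For (\ref{low}) we drop the superscript $(w,v_{-k})$. By (\ref{moment}) and Markov's inequality, a chain started in $C$ lies in $D$ at any given later time with probability at least $\frac12$. Since $r_k\ge0$, the Markov property gives $Q_\sigma(t)I_C\le2Q_\sigma(L)I_D$ for $t\le L$. Hence, by (\ref{mart}) and (\ref{drift}),
\[
e^{\sigma\theta_k\rho_kL}\psi_k\le Q_\sigma(L)W\le e^{-\delta L}W+\frac{2b}{\delta}Q_\sigma(L)I_D.
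\]
Choose $L_0$ so that $e^{-\delta L_0}W\le\min\{1,\psi_k/2\}$ on $D$. Then there is $\beta\in(0,1)$, independent of $w$, such that on $D$, for $L\ge L_0$,
\[
Q_\sigma(L)I_D\ge\beta e^{\sigma\theta_k\rho_kL},\qquad Q_0(L)I_D\ge\tfrac12.
\]
The second bound again comes from (\ref{moment}). For $x\ge\sigma$ use $Q_x(L)I_D\ge(Q_\sigma(L)I_D)^{x/\sigma}$. For $x\le\sigma$ use
\[
Q_x(L)I_D\ge\max\big\{Q_0(L)I_D,\ e^{-(\sigma-x)\theta_kL}Q_\sigma(L)I_D\big\}.
\]
These give (\ref{low}) for any $K\ge\max\{2,\beta^{-1/\sigma}\}$.
\end{proof}

Taking $x=\sigma$ shows that a solution at level $\sigma$ is a Nash equilibrium of the ergodic game with risk parameters $(\sigma\theta_1,\sigma\theta_2)$.

\subsection{Existence of approximate Nash equilibria}
We now join these estimates along the time axis.

\begin{lemma}\label{limit}
Assume (A1), (A3) and (A4). Fix $0=a_0<\dots<a_m=1$ and solutions $v^j$ at levels $\sigma_j$, and let $v$ be the resulting $m$-phase pair. On $(a_{j-1},a_j]$ define $\underline g$ and $\overline g$ by (\ref{env}) for the solution $v^j$. Then for every $i\in S$,
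\begin{align}
\limsup_{\alpha\to0}J_{\alpha,k}^v(i)&\le1-\int_0^1\underline g(x)\,dx,\label{lim1}\\
\liminf_{\alpha\to0}\inf_{w\in\mathcal M_k}J_{\alpha,k}^{(w,v_{-k})}(i)&\ge1-\int_0^1\overline g(x)\,dx.\label{lim2}
\end{align}
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. Cut $(\eta,1]$ into $N\le m+1/\eta$ intervals of length at most $\eta$, each contained in one phase. An interval $(a,a']$ corresponds to a time block of length $L=\alpha^{-1}\ln(a'/a)$. For small $\alpha$, Lemma \ref{block} applies to all the blocks, with a common $K$ and a common set $D\ni i$.

On each block replace $e^{-\alpha t}$ by its upper bound $a'$. The times with $e^{-\alpha t}\le\eta$ add at most $\eta$ to the normalized cost. Insert the factor $W\ge1$ at the end of the last block, and apply the Markov property and (\ref{up}) block by block. Within a phase, the function $\lambda(x)=x(1-\underline g(x))$ is $1$-Lipschitz. So the contribution $\lambda(a')\ln(a'/a)$ of a block differs from $\int_a^{a'}\lambda(x)\,dx/x$ by at most $\eta\ln(a'/a)$. This gives
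\[
J_{\alpha,k}^v(i)\le\int_0^1(1-\underline g)\,dx+\eta+\eta\ln\frac1\eta+\frac\alpha{\theta_k}\big(N\ln K+\ln W(i)\big).
\]

For the lower bound, replace $e^{-\alpha t}$ by $a$, discard the cost after the last block, and insert $I_D\le1$. Applying (\ref{low}) in the same way gives, for every $w$,
\[
J_{\alpha,k}^{(w,v_{-k})}(i)\ge\int_0^1(1-\overline g)\,dx-\eta-\eta\ln\frac1\eta-\frac\alpha{\theta_k}N\ln K.
\]
Let $\alpha\to0$ and then $\eta\to0$.
\end{proof}

\begin{theorem}\label{upper}
Assume (A1), (A3) and (A4). Let $c_1=\frac14$ and $c_{m+1}=c_m(1-c_m)$. For each $m$ there are points $a_j$ and stationary pairs $v^j$, independent of $\alpha$, whose $m$-phase pair $v$ satisfies
\[
\limsup_{\alpha\to0}R_\alpha(v,i)\le c_m\le\frac1{m+3},\qquad i\in S.
\]
For $m=1$ one may take any solution at level $\frac12$.
\end{theorem}

\begin{proof}
On a phase $(a,a']$ use a solution at the midpoint $\sigma=(a+a')/2$. Fix a player, and put $A=g\sigma$ and $z=\sigma^2/a'\in[a,\sigma]$. Since $\sigma-a=a'-\sigma$,
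\begin{align*}
\int_a^{a'}(\overline g-\underline g)\,dx
&=\int_a^\sigma\big(\min\{1,A/x\}-g\big)dx+\int_\sigma^{a'}(g-A/x)\,dx\\
&=\int_a^\sigma\min\{1,A/x\}\,dx-A\ln\frac{a'}\sigma\\
&\le z-a+A\ln\frac\sigma z-A\ln\frac{a'}\sigma=\frac{(a'-a)^2}{4a'}.
\end{align*}
By Lemma \ref{limit}, the limiting regret is at most $\sum_j(a_j-a_{j-1})^2/(4a_j)$.

For $m=1$ this sum is $\frac14$. Given a partition with sum $c_m$, scale it to $(0,1-2c_m]$ and add the phase $(1-2c_m,1]$. The new sum is $(1-2c_m)c_m+c_m^2=c_{m+1}$. Finally $1/c_{m+1}\ge1/c_m+1$, so $c_m\le1/(m+3)$.
\end{proof}

\begin{remark}
The proofs in this section apply without change to any finite number of players.
\end{remark}

\section{Analysis of the Extremal Games}

The games in this section have finitely many states and actions, satisfy (A1), and are irreducible under every stationary pair. For a stationary pair $v$ and $x\in[0,1]$, let $\theta_k\lambda_k^v(x)$ be the Perron eigenvalue of $\Pi_v+x\theta_k\operatorname{diag}r_k(\cdot,v)$. The function $\lambda_k^v$ vanishes at $0$, and it is nondecreasing and $1$-Lipschitz because $0\le r_k\le1$. We call
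\[
g_k^v(x)=1-\lambda_k^v(x)/x\in[0,1]
\]
the \emph{saving} of player $k$. For a pair with several phases, $g_k^v(x)$ refers to the stationary pair in force at $x$. The next lemma is a uniform form of the averaging principle of \cite{CC}.

\begin{lemma}\label{average}
For each such game and each $m$,
\[
\lim_{\alpha\to0}\ \sup_{v\in\mathcal F_m,\ i\in S}\Big|1-J_{\alpha,k}^v(i)-\int_0^1g_k^v(x)\,dx\Big|=0.
\]
\end{lemma}

\begin{proof}
The normalized Perron eigenvector is positive and continuous on the compact set of all $(v,x)$ with $v$ stationary. So the ratios of its entries are bounded by some $K$, and
\[
K^{-1}e^{\theta_kL\lambda_k^v(x)}\le Q_x^v(L)1\le Ke^{\theta_kL\lambda_k^v(x)}\qquad\text{for all }L\ge0.
\]
Repeat the proof of Lemma \ref{limit} with these bounds, and with $1$ in place of $W$ and $I_D$. The supremum is at most $\eta+\eta\ln(1/\eta)+\alpha\theta_k^{-1}(m+1/\eta)\ln K$ for every $\eta\in(0,1)$.
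\end{proof}

The displayed bounds also show that $1-g_k^v(x)$ is the ergodic cost of a stationary pair for the risk parameter $x\theta_k$.

\subsection{Games with delay lines}
A \emph{line} has an owner $k$, an integer length $T$ and a cost $\gamma\in[0,1]$. It consists of $2T^2$ uncontrolled states in series, each left at rate $2\theta_kT$. On the line the owner pays at rate $\gamma$, and the other player pays nothing.

A \emph{delay line game} consists of lines and of one or two decision states, one of which is called $0$. Decision states cost nothing and are left at rate $1$. From $0$ the chain enters a line, either directly or through the other decision state. Each line is entered from just one decision state, and every line leads back to $0$. For a stationary pair, let $p_\ell>0$ be the probability that a cycle from $0$ uses line $\ell$, and put
\[
h_\ell=-T_\ell^{-1}\ln p_\ell\ge0.
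\]

We consider sequences of such games, indexed by $n$, with fixed risk parameters, a fixed number $\nu$ of lines, and all lengths at least $n$. For functions from $(0,1]$ to $[0,1]$, write $f\lesssim f'$ if $\sup_xx(f(x)-f'(x))^+\to0$ as $n\to\infty$, uniformly over the stationary pairs in question. Write $f\approx f'$ if also $f'\lesssim f$. Since $\int_0^1\min\{1,\varepsilon/x\}\,dx\to0$ as $\varepsilon\to0$, these relations pass to integrals over subintervals with a uniform error $o(1)$.

\begin{lemma}\label{lines}
For such a sequence of games, uniformly over stationary pairs $v$,
\[
g_k^v(x)\approx\min\Big\{1,\ \min_{\ell\text{ owned by }k}\big(1-\gamma_\ell+h_\ell/x\big)\Big\}.
\]
\end{lemma}

\begin{proof}
Put $\lambda=\lambda_k^v(x)\in[0,1]$ and $\lambda^0=\max\{0,\max_\ell(x\gamma_\ell-h_\ell)\}$, where $\ell$ runs over the lines owned by $k$. We must show that $\lambda-\lambda^0\to0$ uniformly. Solving the eigenvector equation around a cycle gives
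\begin{equation}\label{cycle}
1=\sum_{\text{all }\ell}p_\ell\,(1+\theta_k\lambda)^{-d_\ell}\,\Phi_\ell,
\end{equation}
where $d_\ell\in\{1,2\}$ counts the decision states in the cycle. For a line of the other player, $0<\Phi_\ell\le1$. For a line of player $k$,
\[
\Phi_\ell=\Big(1-\frac{x\gamma_\ell-\lambda}{2T_\ell}\Big)^{-2T_\ell^2},\qquad
e^{T_\ell(x\gamma_\ell-\lambda)}\le\Phi_\ell\le2e^{T_\ell(x\gamma_\ell-\lambda)},
\]
because $y\le-\ln(1-y)\le y+y^2$ for $|y|\le\frac12$.

Keeping a single term of (\ref{cycle}), and using $\lambda\ge0$, we get $\lambda\ge\lambda^0-2n^{-1}\ln(1+\theta_k)$. Conversely, suppose that $\lambda\ge\lambda^0+\eta$ with $\eta>0$. Then (\ref{cycle}) gives
\[
1+\theta_k\eta\le1+\theta_k\lambda\le\sum_\ell p_\ell\Phi_\ell\le1+2\nu e^{-n\eta},
\]
which is false for large $n$.
\end{proof}

\subsection{A game with perfect information}
Fix $B\in(0,1)$. The game $\Gamma_n(B)$ has the decision states $0$ and $1$, and the following four lines.
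\[
\begin{array}{c|c|c|c|c}
\ell&\text{owner}&T_\ell&\gamma_\ell&p_\ell\\ \hline
1&1&n&1&q(1-p)\\
2&1&n^3&1-B&qp/2\\
3&2&n^2&1&qp/2\\
4&2&n^2&1/2&1-q
\end{array}
\]
From state $0$ the chain jumps to state $1$ with probability $q$, and otherwise to line 4. Player 2 controls $q$: the action \emph{accept} gives $q=1-e^{-n^2}$, and \emph{refuse} gives $q=e^{-n^2}$. From state $1$ the chain jumps to line 1 with probability $1-p$, and to each of lines 2 and 3 with probability $p/2$. Player 1 controls $p$: the action \emph{safe} gives $p=1-e^{-n^3}$, and \emph{risky} gives $p=e^{-n^3}$. Mixed actions give the intermediate values.

Each state has at most one controller, and the costs depend only on the state. Hence $\Gamma_n(B)$ satisfies (A1)--(A4). The three scales $n\ll n^2\ll n^3$ ensure that player 1 receives the worse of the savings of his two actions, unless player 2 is far from a best response.

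\begin{lemma}\label{dichotomy}
For a stationary pair $v$ in $\Gamma_n(B)$ put $A=\min\{1,-n^{-1}\ln q\}$. Against $v_2$, the action risky gives $g_1\approx\min\{1,A/x\}$, and the action safe gives $g_1\approx B$. The stationary pairs can be divided into two classes so that
\begin{enumerate}
\item[(i)] in the first class, $g_1^v\approx\min\{B,A/x\}$;
\item[(ii)] in the second class, player 2 has a pure action which changes his saving from $\approx s$ to $\approx s+\frac12$, where $s\in\{0,\frac12\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lines},
\[
g_1\approx\min\{1,\ h_1/x,\ B+h_2/x\},\qquad g_2\approx\min\{1,\ h_3/x,\ \tfrac12+h_4/x\}.
\]
A term with $h_\ell\ge1$ can be omitted, since $x\le1$. Note that $q\ge e^{-n^2}$ always. Thus $h_2=o(1)$ whenever $p\ge e^{-n^2}$. Also $h_1=-n^{-1}\ln q+o(1)$ whenever $p\le\frac12$. The action risky has $h_2\ge1$, and the action safe has $h_1\ge1$. This proves the first assertion.

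The first class consists of the following three cases.
\begin{itemize}
\item $e^{-n^2}\le p\le\frac12$. Both estimates above apply, and $g_1^v\approx\min\{B,A/x\}$.
\item $p<e^{-n^2}$ and $q>\frac12$. Here $h_1$ and $A$ are $o(1)$, so $g_1^v\approx0\approx\min\{B,A/x\}$.
\item $p>\frac12$ and $q<e^{-n}$. Here $h_1\ge A=1$ and $h_2=o(1)$, so $g_1^v\approx B=\min\{B,A/x\}$.
\end{itemize}
The second class consists of the remaining two cases.
\begin{itemize}
\item $p<e^{-n^2}$ and $q\le\frac12$. Here $h_3\ge1$ and $h_4=o(1)$, so $g_2^v\approx\frac12$. The action accept gives $h_3,h_4\ge1$, and hence $g_2\approx1$.
\item $p>\frac12$ and $q\ge e^{-n}$. Here $h_3=o(1)$, so $g_2^v\approx0$. The action refuse gives $h_3\ge1$ and $h_4=o(1)$, and hence $g_2\approx\frac12$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{lower}
Let $\theta_1,\theta_2>0$, $m\ge1$ and $\varepsilon>0$. There is a finite game with these risk parameters and two actions for each player, satisfying (A1)--(A4), such that for all sufficiently small $\alpha$, all $v\in\mathcal F_m$ and all $i\in S$,
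\[
R_\alpha(v,i)\ge
\begin{cases}
\frac14-\varepsilon&\text{if }m=1,\\[2pt]
(1-5m^{-1/3})/m-\varepsilon&\text{if }m>1.
\end{cases}
\]
Consequently $\kappa_1=\frac14$ and $\lim_{m\to\infty}m\kappa_m=1$.
\end{theorem}

\begin{proof}
Let $v$ be an $m$-phase pair in $\Gamma_n(B)$. Let $X\subseteq(0,1]$ be the union of its phases of the second class. Put $f=0$ on $X$. On a phase $j$ of the first class, with parameter $A_j$, put
\[
f(x)=\big|\min\{1,A_j/x\}-B\big|.
\]

Player 2 can deviate on $X$ as in Lemma \ref{dichotomy}(ii) and keep his strategy elsewhere. This raises his integrated saving by $|X|/2+o(1)$. Player 1 can keep his strategy on $X$ and, in every other phase $j$, play risky for $x\le A_j/B$ and safe for $x>A_j/B$. His saving there changes from the minimum to the maximum of $B$ and $\min\{1,A_j/x\}$. So he gains $\int_0^1f\,dx+o(1)$. Both errors tend to zero as $n\to\infty$, uniformly in $v\in\mathcal F_m$.

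The deviations have at most $2m$ phases. By Lemma \ref{average}, if $n$ is large and then $\alpha$ is small, we have for all $v$ and $i$
\[
R_\alpha(v,i)\ge Z-\varepsilon,\qquad\text{where }\ Z=\max\Big\{\frac{|X|}2,\ \int_0^1f\,dx\Big\}.
\]
It remains to bound $Z$ from below.

Let $m=1$ and take $B=\frac12$. If $X=(0,1]$, then $Z=\frac12$. Otherwise $X$ is empty; write $A=A_1$. If $A\ge\frac12$, then $f=\frac12$ on $(0,\frac12]$, so $Z\ge\frac14$. If $A<\frac12$, splitting the integral at $A$ and $2A$ gives
\[
\int_0^1f\,dx=\tfrac12-A+A\ln(4A)\ge\tfrac14,
\]
by the inequality $y\ln y\ge y-1$ at $y=4A$.

For $1<m\le125$ there is nothing to prove. Let $m>125$, $\eta=m^{-1/3}$ and $B=1-\eta$. We may suppose that $Z\le1/m$. Then $X'=X\cup\{f\ge\eta\}$ has measure at most $(2+1/\eta)/m\le2\eta^2$. At a point of phase $j$ outside $X'$ we have $B-\eta<A_j/x<1$. Substitute $y=\sqrt x$, and put $y_j=\sqrt{A_j/B}$. At such a point $y_j/y\ge1-\eta/B$, and therefore
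\[
f(x)\,dx=2B\Big(1+\frac{y_j}y\Big)|y-y_j|\,dy\ge(4-6\eta)|y-y_j|\,dy.
\]
Let $l_j$ be the $y$-measure of the part of phase $j$ outside $X'$. The integral of $|y-y_j|$ over this part is at least $l_j^2/4$. The $y$-measure of $X'$ is at most $|X'|^{1/2}$, so $\sum_jl_j\ge1-\sqrt2\,\eta$. By the Cauchy-Schwarz inequality,
\[
Z\ge\Big(1-\frac{3\eta}2\Big)\sum_jl_j^2\ge\Big(1-\frac{3\eta}2\Big)\frac{(1-\sqrt2\,\eta)^2}m\ge\frac{1-5\eta}m.
\]
The last assertion of the theorem now follows from Theorem \ref{upper}.
\end{proof}

\begin{remark}
The state space in \cite{GKP} is infinite. To match this, replace the first state of line 1 by copies $j=1,2,\dots$, entered with conditional probabilities $2^{-j}$. No cost changes. Take $W=1+j$ on the copies and $W=1$ elsewhere. Then (A3) and (A4) hold with $\delta=\max_k\theta_k$ as soon as $n\theta_1>\delta$.
\end{remark}

\subsection{A game with two states}
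The games in Theorem \ref{lower} depend on $m$. The order $1/m$, without the sharp constant, already occurs in one small game, which is not additive.

\begin{theorem}\label{two}
Let $S=U_1=U_2=\{0,1\}$, $\theta_1=\theta_2=1$, $\pi_{01}=1+u_1$ and $\pi_{10}=1$. Let both costs vanish at state $1$, and at state $0$ let $r_1=(1+u_1u_2)/2$ and $r_2=|u_1-u_2|$. For this game $\Gamma$ there is $c>0$ such that $\kappa_m(\Gamma)\ge c/m$ for all $m$.
\end{theorem}

\begin{proof}
Let $p$ and $q$ be the probabilities with which players 1 and 2 use action $1$ at state $0$. The eigenvalue equation reads
\[
F_p(\lambda_k)=x\,r_k(0,p,q),\qquad F_p(\lambda)=\lambda+\frac{(1+p)\lambda}{1+\lambda},
\]
and $1\le F_p'\le3$ on $[0,\infty)$. Put
\[
d(x)=\frac{\lambda_1}{x(1+\lambda_1)}-\frac q2=\frac{r_1(0,p,q)}{2+p+\lambda_1}-\frac q2.
\]
Then $\frac18-\frac q2\le d\le\frac13-\frac q2$. Since $\lambda_1'\ge\frac16$, we also have $d'\le-\frac1{192}$.

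For any $\tilde p$ we have $F_{\tilde p}(\lambda_1)-x\,r_1(0,\tilde p,q)=(\tilde p-p)\,x\,d(x)$. So a change from $p$ to $\tilde p$ raises $g_1(x)$ by at least $(\tilde p-p)d(x)/3$, when this number is nonnegative. In the same way, a change from $q$ to $\tilde q$ raises $g_2(x)$ by at least $(\tilde q-q)(2p-1)/3$, when that number is nonnegative.

Consider a phase $I$. If $\frac14\le p\le\frac34$, player 1 chooses $\tilde p\in\{0,1\}$ according to the sign of $d$. He gains at least $\frac1{12}\int_I|d|\,dx\ge10^{-4}|I|^2$. If $p>\frac34$, then either $q\le0.9$ and player 2 takes $\tilde q=1$, or $d<-0.1$ and player 1 takes $\tilde p=0$. If $p<\frac14$, then either $q\ge0.1$ and player 2 takes $\tilde q=0$, or $d>0.07$ and player 1 takes $\tilde p=1$. In these four cases the gain is at least $|I|/60$.

Summing over the phases, the gains of the two players total at least $10^{-4}\sum|I|^2\ge10^{-4}/m$. Since $d$ is monotone, the deviations have at most $2m$ phases, and Lemma \ref{average} applies.
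\end{proof}

\section{Analysis of the Single Controller Case}

A single controller problem is a game in which $U_2$ has one point. Put
\[
\omega(\sigma)=\int_0^1\min\{1,\sigma/x\}\,dx=\sigma\ln(e/\sigma).
\]
This function increases from $0$ to $1$ on $[0,1]$.

Our examples are delay line games with the single decision state $0$. Let $U_1$ be finite, and let numbers $A_u,B_u\in[0,1]$ be given for $u\in U_1$. To each action $u$ attach two lines of length $n$, owned by player 1, with costs $1-B_u$ and $1$. Give them the weights $1$ and $e^{-nA_u}$ when $u$ is played, and $e^{-n}$ times these weights when another action is played. Under a pure action, a line is entered with probability proportional to its weight. The total weight lies in $[1,2|U_1|]$. Hence Lemma \ref{lines} gives
\begin{equation}\label{menu}
\begin{aligned}
g_1^u&\approx\min\{B_u,A_u/x\}&&\text{for the pure action }u,\\
g_1^v&\lesssim\min\{B_u,A_u/x\}&&\text{if $v$ plays $u$ with probability at least }1/|U_1|.
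\end{aligned}
\end{equation}

\begin{theorem}\label{one}
The supremum of $\kappa_1(\Gamma)$ over single controller problems satisfying (A1), (A3) and (A4) is $e^{1-e}$. It is unchanged if the state and action spaces are required to be finite.
\end{theorem}

\begin{proof}
For $c\in[0,1]$ let
\[
\Delta(c)=\int_0^1\min\{1,c/\omega(x)\}\,dx-c.
\]
Then $\Delta(0)=0$. For $c>0$ write $c=\omega(e^{1-z})=ze^{1-z}$ with $z\ge1$. Integration gives $\Delta(c)=e^{1-z}(1-z+z\ln z)$. The derivative in $z$ is $e^{1-z}(z-1)(1-\ln z)$. So the maximum of $\Delta$ is $e^{1-e}$, attained at $z=e$.

For each $\sigma\in(0,1]$ choose a solution $v^\sigma$ at level $\sigma$, with $g_\sigma=1-\rho_1$. Let $c=\sup_\sigma g_\sigma\omega(\sigma)$. By (\ref{lim1}), the limiting cost of the stationary strategy $v^\sigma$ is at most $1-g_\sigma\omega(\sigma)$.

Next apply (\ref{lim2}) with $a_j=\sigma_j=j/N$. Player 2 has no choice, so the infimum in (\ref{lim2}) is the optimal cost. On the $j$th phase,
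\[
\overline g(x)\le\min\Big\{1,\ \frac{c}{x\ln(e/\sigma_j)}\Big\}.
\]
Letting $N\to\infty$, we find that the limiting optimal cost is at least $1-c-\Delta(c)$. Hence $\kappa_1(\Gamma)\le\Delta(c)\le e^{1-e}$.

For the converse, put $x_*=e^{1-e}$ and $c=\omega(x_*)$. Let $U_1$ be a finite grid in $[x_*,1]$ containing $x_*$. Take $B_u=c/\omega(u)$ and $A_u=uB_u$. Then $\int_0^1\min\{B_u,A_u/x\}\,dx=c$ for every $u$. By (\ref{menu}), every stationary strategy has integrated saving at most $c+o(1)$ as $n\to\infty$.

The strategy which uses at each $x$ the nearest grid point has $|U_1|$ phases. Its integrated saving tends to $c+\Delta(c)$ if first $n\to\infty$ and then the mesh of the grid tends to zero. By Lemma \ref{average}, $\kappa_1(\Gamma)$ can therefore be made arbitrarily close to $\Delta(c)=e^{1-e}$.
\end{proof}

The same examples show what is lost by using the ergodic equilibrium of \cite{GKP} without halving the risk parameters.

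\begin{theorem}\label{full}
In any two player game satisfying (A1), (A3) and (A4), a solution $v$ at level $1$ has $\limsup_{\alpha\to0}R_\alpha(v,i)\le1/e$ for every $i$. For each $\varepsilon>0$ there is a finite single controller problem, satisfying these assumptions, in which every stationary strategy that is optimal for the ergodic cost with parameter $\theta_1$ has limiting regret at least $1/e-\varepsilon$.
\end{theorem}

\begin{proof}
At level $1$ we have $\int_0^1(\overline g-\underline g)\,dx=\omega(g)-g=g\ln(1/g)\le1/e$. The first assertion follows from Lemma \ref{limit}.

For the second, take two actions, with $(B_u,A_u)$ equal to $(1/e,1)$ and $(1,A)$, where $A<1/e$. By (\ref{menu}) at $x=1$, for large $n$ an ergodic optimal stationary strategy plays the second action with probability less than $\frac12$. By (\ref{menu}) again, its integrated saving is at most $1/e+o(1)$. The second action has integrated saving $\omega(A)+o(1)$, and $\omega(A)\to2/e$ as $A\to1/e$. Now apply Lemma \ref{average}.
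\end{proof}

\section{Conclusion}

Under (A1), (A3) and (A4), and in the vanishing discount limit, stationary strategies guarantee a regret of one quarter of the cost range, and no smaller constant is valid. A regret of $\varepsilon$ requires $(1+o(1))/\varepsilon$ phases in the worst case, and this many suffice. The lower bounds persist under (A2), where \cite[Theorem 3.2]{GKP} provides Markov equilibria. Thus the time dependence in that theorem cannot be removed, even approximately. We have not determined $\kappa_m$ exactly for fixed $m\ge2$; in particular we do not know whether $\kappa_2=c_2=3/16$. The sharp constants for a fixed discount rate, or without (A3), are also not addressed here.

\end{document}
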